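# A Short Proof of Efficient Projection onto the ℓ₁-Ball

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the two guarantees of Duchi, Shalev-Shwartz, Singer and Chandra (2008). A vector in $\mathbb{R}^n$ can be projected exactly onto the ℓ₁-ball in $O(n)$ expected time, and a point of the ball with $k$ perturbed components can be projected back in $O(k\log n)$ worst-case time. Both follow from one identity and one search loop. The proof uses no optimality theorem, no reduction to the simplex, no selection algorithm and no tree splitting. The first bound is proved from first principles, and the second needs only the basic operations of a balanced search tree.

## 1. Introduction

Projected gradient methods for learning under an ℓ₁ constraint perform a projection at every step, so their usefulness depends on its cost. Duchi et al. (2008) showed that the cost is linear in the dimension in general, and only logarithmic in the dimension when the gradient is sparse. Their derivation begins with the KKT conditions on the simplex and two lemmas of Shalev-Shwartz and Singer (2006), and passes to the ball through a lemma on signs. The linear bound rests on an analogy with randomized median finding. The sparse bound uses a second search procedure, together with Tarjan's (1983) algorithm for splitting a red-black tree, which removes the components that have become zero.

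Several parts of this derivation have shorter treatments. Wang and Carreira-Perpiñán (2013) justify the $O(n\log n)$ sorting method directly from the KKT conditions. Daubechies et al. (2008, Lemma 4.2) deduce in a few lines that the projection is a soft thresholding, using the variational description of that operation. Linear-time searches for the threshold go back to Brucker (1984); see also Kiwiel (2008), van den Berg et al. (2008) and Condat (2016). The shortest analysis we know is that of Condat (2026, Lemma 2). Its bound is deterministic, but it calls the median algorithm of Blum et al. (1973). For sparse updates on a capped simplex, Carra and Neglia (2024) remove vanished components individually. This avoids splitting but yields only an amortized bound.

Our main simplification is that vanished components need not be removed at all. We store the weights as keys measured from a common level, and show that a projection does nothing except raise this level. A key that falls below the level represents zero until a gradient touches it. A single identity then covers signs, interior points, zero components and repeated projections, and the worst-case bound no longer needs tree splitting. We find the new level with one loop, proved correct for arbitrary pivots. Random pivots give the first bound, where summing two arithmetic progressions replaces the selection algorithm. Pivots read from a tree give the second.

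Most ingredients are borrowed. The loop, up to its treatment of ties, the global shift and the tree of partial sums are due to Duchi et al. Deferred shrinkage is also used by Langford et al. (2009). The Hölder-type certificate in Lemma 1 and the invariant in Lemma 2 are standard, and both appear in Condat (2026). The count in Sec. 4 is a form of the folklore analysis of Hoare's (1961) selection method. For the first bound we therefore claim only a streamlined, self-contained argument. What we have not seen elsewhere is the worst-case sparse bound without splitting, including the one-line rule in Sec. 5 that makes the cost logarithmic in the number of non-zero weights.

## 2. Notation and Problem Setting

We write $[n]=\{1,\dots,n\}$ and $(x)_+=\max\{x,0\}$, and set $\operatorname{sign}(0)=1$. The norm $\|\cdot\|$ is Euclidean. Fix $n\ge2$ and a radius $z>0$, and let $\Pi(\mathbf v)$ be the point of the ball $\{\mathbf x:\|\mathbf x\|_1\le z\}$ nearest to $\mathbf v$. Real arithmetic, comparisons and drawing a random index have unit cost. Our goal is the following statement, which collects the two results of Duchi et al.

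**Theorem.**

**(a)** *For every $\mathbf v\in\mathbb R^n$, the projection $\Pi(\mathbf v)$ can be computed exactly in $O(n)$ expected time. The same holds for projection onto the simplex $\{\mathbf x\ge0:\sum_i x_i=z\}$.*

**(b)** *A deterministic data structure of size $O(n)$, initialized to $\mathbf w=\mathbf 0$ in $O(n)$ time, returns any component of $\mathbf w$ in $O(1)$ time and performs each update*
$$\mathbf w\leftarrow\Pi(\mathbf w+\mathbf g)$$
*in $O(k\log n)$ worst-case time, where $\mathbf g$ is given by its $k\ge1$ non-zero components. The bound can be sharpened to $O(k\log(k+d+1))$, where $d$ is the number of non-zero components of $\mathbf w$ before the update.*

The expectation in (a) is over the algorithm's own choices, and equal components are allowed. In (b), any other starting point in the ball can be loaded by one update.

## 3. Euclidean Projection by Raising a Level

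Given *keys* $\mathbf a\in\mathbb R^n$ and *signs* $\boldsymbol\sigma\in\{-1,1\}^n$, define the vector $\mathbf w(t)$ at *level* $t\in\mathbb R$ by
$$w_i(t)=\sigma_i\,(a_i-t)_+ .\tag{1}$$
The *threshold* of a non-empty set $I\subseteq[n]$ is the real number $\theta$ satisfying
$$\sum_{i\in I}(a_i-\theta)_+=z .\tag{2}$$
It exists and is unique, because the left side is continuous in $\theta$ and decreases strictly from $+\infty$ until it reaches $0$. The next lemma contains all the geometry we need.

**Lemma 1.** *Let $\tau\in\mathbb R$, and let $\theta$ be the threshold of a non-empty set $I$ that contains every $i$ with $a_i>\tau$. Then*
$$\Pi(\mathbf w(\tau))=\mathbf w(\max\{\tau,\theta\}).$$

*Proof.* For $t\ge\tau$ we have $\|\mathbf w(t)\|_1=\sum_{i\in I}(a_i-t)_+$. So if $\theta\le\tau$, then $\mathbf w(\tau)$ is already in the ball.

Otherwise put $\mathbf v=\mathbf w(\tau)$, $\mathbf y=\mathbf w(\theta)$ and $\delta=\theta-\tau>0$, so that $\|\mathbf y\|_1=z$. By Eq. (1), $|v_i-y_i|\le\delta$ for all $i$, and $v_i-y_i=\delta\operatorname{sign}(y_i)$ when $y_i\neq0$. Hence every $\mathbf x$ in the ball satisfies
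$$(\mathbf v-\mathbf y)\cdot\mathbf x\;\le\;\delta z\;=\;(\mathbf v-\mathbf y)\cdot\mathbf y .\tag{3}$$
Expanding $\|(\mathbf v-\mathbf y)+(\mathbf y-\mathbf x)\|^2$ now gives $\|\mathbf v-\mathbf x\|^2\ge\|\mathbf v-\mathbf y\|^2+\|\mathbf y-\mathbf x\|^2$. Thus $\mathbf y$ is the unique nearest point. □

To project an arbitrary $\mathbf v$ onto the ball, apply the lemma with $a_i=|v_i|$, $\sigma_i=\operatorname{sign}(v_i)$, $\tau=0$ and $I=[n]$.

For the simplex, take $\mathbf a=\mathbf v$, $I=[n]$ and $y_i=(v_i-\theta)_+$. Then $\mathbf y$ is in the simplex, and $v_i-y_i\le\theta$ with equality when $y_i>0$. So Eq. (3) holds with $\delta=\theta$ for every $\mathbf x$ in the simplex, and the same expansion shows that $\mathbf y$ is the projection. In both cases it remains only to compute a threshold.

## 4. Finding the Threshold in Linear Time

Order the indices by key, breaking ties by index: $i\prec j$ if $a_i<a_j$, or if $a_i=a_j$ and $i<j$. The procedure in Fig. 1 is a binary search for $\theta$ in this order.

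```
INPUT   keys a, a non-empty index set I, a radius z > 0
U ← I;  s ← 0;  ρ ← 0
WHILE U is not empty
    choose a pivot p ∈ U
    G ← {i ∈ U : i ⪰ p}
    s' ← s + Σ_{i∈G} a_i;   ρ' ← ρ + |G|
    IF s' − ρ'·a_p < z
        U ← U \ G;  s ← s';  ρ ← ρ'      (discard all i ⪰ p)
    ELSE
        U ← G \ {p}                      (discard all i ⪯ p)
OUTPUT  (s − z)/ρ
```
*Figure 1.* Threshold search with arbitrary pivots.

**Lemma 2.** *Let $\theta$ be the threshold of $I$. For any choice of pivots, the search takes the first branch exactly when $a_p>\theta$, and it outputs $\theta$.*

*Proof.* We show that the non-increasing function
$$f(t)=s-\rho t+\sum_{i\in U}(a_i-t)_+$$
satisfies $f(\theta)=z$ throughout. Initially this is Eq. (2). In each round the tested quantity $s'-\rho'a_p$ equals $f(a_p)$.

If $a_p>\theta$, then $f(a_p)<f(\theta)=z$, the inequality being strict because of the term $i=p$. The first branch is taken. Each discarded term equals $a_i-\theta$ at $t=\theta$, and is transferred to $s-\rho\theta$.

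If $a_p\le\theta$, then $f(a_p)\ge z$. The second branch is taken, and each discarded term is zero at $t=\theta$.

Every round discards its pivot, so the loop ends with $s-\rho\theta=z$. Here $\rho\neq0$, since otherwise $s=0$ and so $z=0$. □

*Proof of Theorem (a).* Choose each pivot uniformly from $U$. A round with $|U|=m$ costs $O(m)$. Suppose that $h$ of these $m$ indices have keys above $\theta$, and let $l=m-h$. By Lemma 2, choosing the $j$-th largest index with $j\le h$ discards $j$ indices, and so does choosing the $j$-th smallest with $j\le l$. The expected number discarded is therefore
$$\frac{(1+\dots+h)+(1+\dots+l)}{m}\;\ge\;\frac{h^2+l^2}{2m}\;\ge\;\frac m4 .$$
So the expected size of $U$ after $r$ rounds is at most $(3/4)^rn$, counting it as zero after termination. These bounds sum to $4n$. By Sec. 3, the projection is obtained from $\theta$ in a further $O(n)$ operations. □

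Some care with ties is necessary, as Condat (2016) observed. On $\mathbf v=(2,1,\dots,1)$ with $z=1$, the procedure printed in Fig. 2 of Duchi et al. discards one index per round and takes quadratic time. The order $\prec$ prevents this without adding a case to the proof.

## 5. Sparse Updates without Tree Splitting

We use one textbook structure, the AVL tree (Adelson-Velsky & Landis, 1962). This is a binary search tree in which the two subtrees of every node differ in height by at most one. With $N$ nodes, its height and the worst-case time of a lookup, insertion or deletion are $O(\log(N+2))$. The same bounds hold when each node records the size and key sum of its subtree, since both can be recomputed from the node's children (Cormen et al., 2001, Problem 13-3 and Sec. 14.2).

We store arrays $\mathbf a$ and $\boldsymbol\sigma$, a level $\tau$, and such a tree $\mathcal T$ of indices ordered by $\prec$. Each index has one preallocated node, whose fields are reset on insertion. The invariant is
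$$\mathbf w=\mathbf w(\tau),\qquad a_i\le\tau\ \text{ for all } i\notin\mathcal T .\tag{4}$$
The tree may contain any number of indices whose weight is zero. Initially $\mathbf a=\mathbf 0$, all signs are $1$, $\tau=0$ and $\mathcal T$ is empty. Components are read from Eq. (1) in constant time, and Fig. 2 gives the update.

```
INPUT  the k non-zero components of g
1  FOR each i with g_i ≠ 0
2      x ← σ_i·(a_i − τ)_+ + g_i
3      look up i in T, and delete it if present
4      a_i ← τ + |x|;   σ_i ← sign(x)
5      insert i into T
6  θ ← threshold of the indices in T, by Fig. 1
7  τ ← max{τ, θ}
```
*Figure 2.* A projected step with a sparse gradient.

*Proof of Theorem (b).* After lines 1–5, Eq. (4) holds with $\mathbf w+\mathbf g$ in place of $\mathbf w$, and $\mathcal T$ is non-empty. By Lemma 1, lines 6–7 turn this vector into $\Pi(\mathbf w+\mathbf g)$. The level does not decrease, so the second part of Eq. (4) is preserved.

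Lines 1–5 cost $O(k\log n)$. In line 6, represent $U$ by a subtree, initially all of $\mathcal T$, and take its root as the pivot. Then $G$ consists of the root and its right subtree, so $s'$ and $\rho'$ are available in constant time. The next $U$ is the left or the right subtree. The search thus follows one downward path and costs $O(\log n)$. This proves the bound $O(k\log n)$.

For the sharper bound, append one line:

```
8  WHILE T is non-empty and its root has key ≤ τ:  T ← right subtree of the root
```

Each iteration moves one pointer down one level. The abandoned indices have keys at most $\tau$, so Eq. (4) still holds. What remains is already an AVL tree with correct sizes and sums.

When the loop stops, either $\mathcal T$ is empty or every index in the root's right subtree has non-zero weight. If $d$ weights are now non-zero, that subtree has height $O(\log(d+2))$. By balance so does $\mathcal T$, which therefore has at most $(d+2)^{O(1)}$ nodes. The next update adds at most $k$ nodes. Each of its $O(k)$ tree operations, and each of the descents in lines 6 and 8, thus costs $O(\log(k+d+1))$. □
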